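# Feedback in Tree-Structured Causal Models: An Exact Criterion for Well-Posedness on Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured causal models describe mixed data with mechanisms that jump at thresholds. They are defined on acyclic graphs, yet the algorithm proposed for learning them fits and scores them on cyclic ones. We ask when such a cyclic system is well posed, that is, when it has exactly one solution almost surely. Assuming that the leaf functions are real analytic and that each combination of leaves is invertible on its own, we prove a zero–one law: a structure is well posed either for all thresholds and intercepts or for almost none. We give the exact condition that decides between the two cases. For decision trees and forests, it says that feedback may pass through leaf functions but never through a split, and the same criterion holds generically for oblique trees. We also characterize the graphs that carry generically well-posed regression trees, and show that recognizing them is $\Sigma_2^p$-complete.

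## 1 Introduction

A Structural Equation Model (SEM) explains data by expressing each variable through its causes and a noise term. On a Directed Acyclic Graph (DAG), the equations can be evaluated in turn. With cycles they may have several solutions or none, and unique solvability is usually imposed as an assumption [1].

Qin et al. [2] introduced the Tree-Structured Causal Model (TSCM) for mixed data, in which each mechanism switches between the regions of a partition. Their model lives on a DAG. Their algorithm, TRACER, starts from a cyclic graph, fits a random forest at every node, and uses the product of the fitted factors to choose which edges to remove. This raises a question: *when is a cyclic system of trees a causal model, and when is that product a likelihood?*

Some cycles are harmful. The equations $X_1=\mathbb I(X_2>0)+N_1$ and $X_2=\mathbb I(X_1>0)+N_2$ have two solutions whenever both noises lie in $(-1,0]$. Other cycles are harmless, as when a third variable selects one of two opposite edges, or when the feedback is linear and invertible. The general case is a tiling problem. The map from data to noise cuts space into cells and moves them separately, so a gap opened at one threshold could be filled by a distant cell.

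We show that such repairs occur only for a null set of parameters. This gives three contributions:

1. We prove a zero–one law for well-posedness, with a necessary and sufficient condition. It allows any number of variables, mixed types, and nonlinear feedback inside the leaves.
2. For trees, we reduce the condition to the absence of *switching loops*, and obtain an exact likelihood and an exact sampler.
3. We characterize the graphs of regression-tree models without switching loops, determine the complexity of recognizing them, and give an identifiability result.

## 2 Related Work

In econometrics, unique solvability is called coherency. Heckman [3] derived the restriction needed in a two-equation system with an endogenous dummy. Gouriéroux et al. [4] gave determinant conditions for several classes of piecewise linear systems. Schmidt [5] showed that simultaneous probit models must be recursive. Lewbel [6] gave necessary and sufficient conditions for nonlinear systems containing a dummy endogenous variable. Our Thm. 4.2 extends the message of these works to systems of trees, for generic parameters.

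A second line of work requires solvability under *every* replacement of the local mechanisms. Witsenhausen [7] and Baumeler and Wolf [8] found such systems, now called process functions, that have no causal order. Dourdent et al. [9] related them to a pairwise exclusivity condition. For constant leaves, our Cond. 4.1 is that condition, and its sufficiency is known. To our knowledge, two things are new: its necessity at a *single* generic parameter value, and its extension to leaves with feedback of their own. Richard [10] proved a related forbidden-cycle theorem for conjunctive Boolean networks. Tselentis and Baumeler [11] proved that every cycle in the graph of a process function contains two nodes with a common parent, and conjectured the converse. Trees turn out to obey a strictly stronger condition.

Cycles that disappear in each context have also been studied. Milch et al. [12] used them in contingent Bayesian networks, which gives the sufficiency half of Thm. 4.2 for constant leaves. Rabel et al. [13] used acyclicity within regimes as a sufficient condition for solvability.

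## 3 Model Definition

Let $\mathbf V=\{1,\dots,d\}=\mathbf C\cup\mathbf Q$. Variables in $\mathbf C$ take values in $\mathbb R$. Variables in $\mathbf Q$ are discrete, with values in $\mathbb Z$, or categorical, with values in $[T_i]$, $T_i\ge2$. The sample space is denoted by $\mathcal X$.

The range of each variable is divided into finitely many *pieces*. For a continuous $X_k$, these are the right-closed intervals cut out by thresholds $t_k^1<t_k^2<\cdots$. For a discrete variable they are fixed intervals, and for a categorical variable they are the categories. A *cell* $E=\prod_kE_k$ is a product of pieces. The parental partition $\{\mathcal R_i^j\}_j$ of $X_i$ divides $\mathcal X$ into *regions*, which are unions of cells. Membership in $\mathcal R_i^j$ does not depend on $x_i$.

**Definition 3.1.** (Cyclic TSCM) *Let $N_1,\dots,N_d$ be independent, with positive densities on $\mathbb R$. A cyclic TSCM is the system*

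$$X_i=\sum_j\mathbb I_{\mathcal R_i^j}(\mathbf X)\big(f_i^j(\mathbf X_{\mathbf C})+\theta_i^j\big)+N_i\quad(i\in\mathbf C),\qquad X_i=\sum_j\mathbb I_{\mathcal R_i^j}(\mathbf X)\,q_i^j(N_i)\quad(i\in\mathbf Q).$$

*Each leaf function $f_i^j:\mathbb R^{\mathbf C}\to\mathbb R$ is real analytic and does not depend on $x_i$. For discrete $X_i$, $q_i^j(n)=c_i^j+\lfloor n\rfloor$ with $c_i^j\in\mathbb Z$. For categorical $X_i$, $q_i^j$ is a right-continuous step function onto $[T_i]$ with finitely many steps. The model is* well posed *if it has exactly one solution almost surely.*

Linear functions and sigmoid networks, the leaves used in [2], are analytic. Unlike [2], we let non-continuous variables send and receive effects only through the partitions.

The *parameters* are the intercepts $\theta$ and the thresholds $t$. The *structure* consists of the functions $f_i^j,q_i^j$ and the assignment of cells to regions. Null sets of parameters refer to Lebesgue measure. If $\mathbf C=\emptyset$, the parameter space is a point of mass one.

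The *regime* $\rho(x)=(\rho_1,\dots,\rho_d)$ lists the regions containing $x$. It is constant on cells. Put

$$H^\rho(x)=\big(x_i-f_i^{\rho_i}(x)\big)_{i\in\mathbf C},\qquad\theta^\rho=(\theta_i^{\rho_i})_{i\in\mathbf C}.$$

We assume two conditions throughout.

**Condition 3.1.** *For every regime $\rho$, the map $H^\rho$ is a diffeomorphism of $\mathbb R^{\mathbf C}$.*

**Condition 3.2.** *Call $\nu$ a* jump point *of $q_i^j$ if the piece containing $q_i^j(n)$ changes at $n=\nu$. For $j\ne j'$, the functions $q_i^j$ and $q_i^{j'}$ have no common jump point.*

Cond. 3.1 says that the system would be solvable if it never switched. It holds for constant leaves, and for leaves that are acyclic, contractive, or linear and nonsingular within each regime. Cond. 3.2 is a genericity condition on the non-continuous mechanisms.

With the regime frozen at $\rho$, the system has one solution $\xi^\rho(n)$, given by

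$$\xi^\rho_{\mathbf C}(n)=(H^\rho)^{-1}(n_{\mathbf C}+\theta^\rho),\qquad\xi_i^\rho(n)=q_i^{\rho_i}(n_i)\quad(i\in\mathbf Q).$$

The number of solutions of the full system is therefore

$$M(n)=\#\{E:\ \xi^{\rho(E)}(n)\in E\}.\tag{3.1}$$

## 4 Well-Posedness

We first treat arbitrary partitions and then specialize to trees.

**Definition 4.1.** (Influence) *A* statistic *$g$ is a coordinate $x_k$ or a nonzero linear form in $x_{\mathbf C}$. Its* influence set *$I^\rho(g)$ consists of all $a\in\mathbf V$ such that $g(\xi^\rho(n))$ depends on $n_a$.*

Influence sets do not depend on the parameters. If $k\in\mathbf Q$, or if all leaves are constant, then $I^\rho(x_k)=\{k\}$. For linear leaves with coefficient matrix $B_\rho$, the set $I^\rho(x_k)$ is the support of row $k$ of $(\mathrm{Id}-B_\rho)^{-1}$.

**Condition 4.1.** *For any two distinct cells $E,E'$, there is a $k$ with $E_k\ne E'_k$ such that $\rho(E)$ and $\rho(E')$ agree on $I^{\rho(E)}(x_k)$.*

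In words, any two cells disagree on some variable whose value is determined by the equations they share.

**Theorem 4.1.** *For every structure, the following are equivalent.*

- *(a) Cond. 4.1 holds.*
- *(b) There is exactly one solution for all parameters and all noise values.*
- *(c) The set of parameters at which the model is well posed is not null.*

**Remark 4.1.** When all $f_i^j=0$, the proof gives an explicit exceptional set. If Cond. 4.1 fails, the model is ill posed whenever, for each $k\in\mathbf C$, the numbers $t_k^r-\theta_k^j$ are pairwise distinct. The theorem also holds for forests, where the intercept of a region is a sum of leaf values and the leaf values are the parameters (Remark A.1).

Now suppose that the regions of each variable are the leaves of a decision tree. Each internal node tests one coordinate and has two nonempty children. The common refinement of the trees in a forest also has this form.

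**Definition 4.2.** (Switching loop) *In a regime $\rho$, write $a\Rightarrow b$ if $a\in I^\rho(g)$ for some statistic $g$ tested on the path to leaf $\rho_b$ in the tree of $X_b$. A* switching loop *is a directed cycle of $\Rightarrow$ within one regime. Cycles of length one are included.*

**Theorem 4.2.** *For decision trees, (a)–(c) hold if and only if there is no switching loop.*

The criterion extends to splits that are not parallel to the axes. In that case the set of regimes depends on the thresholds.

**Theorem 4.3.** *Let all variables be continuous, and let each internal node $s$ test $g_s(x)\le t_s$, with a fixed nonzero linear form $g_s$ and its own threshold $t_s$. Assume Cond. 3.1 for every tuple of leaves. Then, for almost all parameters, the model is well posed if and only if it has no switching loop. The "if" direction holds for all parameters.*

**Remark 4.2.** Three examples show that the hypotheses are needed.

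*Genericity.* Consider

$$X_1=\mathbb I\big(X_3>\mathbb I(X_2>0)\big)+N_1,\qquad X_2=\mathbb I(X_1>0)+N_2,\qquad X_3=\mathbb I(X_2>0)+N_3.$$

The trees of $X_1$ and $X_2$ test each other at their roots. Yet the third equation turns the first into $X_1=\mathbb I(N_3>0)+N_1$, so the model is well posed.

*Analyticity.* Let $\varphi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Take $X_3=N_3$ and $X_2=\varphi(X_3)X_1+N_2$. Give $X_1$ constant leaves and a tree that tests $X_2$ only when $X_3\le t$. There is a switching loop, but the model is well posed for all $t\le0$, whatever the other parameters.

*Tree-shaped regions.* Give each of three variables the region $\{x_{i+1}\le0<x_{i+2}\}$ and its complement, with indices modulo 3 and constant leaves. This is the pattern of [7, 8]. It satisfies Cond. 4.1, although no variable comes first. If each complement is cut into two leaves, a switching loop appears.

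We next return to the score. Let $p_i$ be the density of $N_i$. With $\rho=\rho(x)$, define

$$p(x)=\big|\det DH^\rho(x_{\mathbf C})\big|\prod_{i\in\mathbf C}p_i\big(H_i^\rho(x_{\mathbf C})-\theta_i^{\rho_i}\big)\prod_{i\in\mathbf Q}\Pr\big(q_i^{\rho_i}(N_i)=x_i\big).\tag{4.2}$$

For constant leaves the determinant is one, and $p$ is the kind of product that TRACER evaluates.

**Proposition 4.1.** *The total mass of $p$ is $\mathbb E\,M(\mathbf N)$. Under Cond. 4.1, $p$ is the density of $\mathbf X$. If Cond. 4.1 fails, all variables are continuous and the noises are Gaussian, then the mass differs from one for almost all parameters.*

## 5 Causal Graphs and Identifiability

In this section all $f_i^j=0$. The graph has an edge $k\to i$ if the region of $X_i$ depends on $x_k$. When the partitions are decision trees, we speak of a *regression-tree structure*.

**Definition 5.1.** (Ranking) *A* ranking *of a directed graph is a linear order on the parents of each node. The* prefix *of an edge $u\to v$ is the set of parents of $v$ ranked before $u$. A directed cycle is* open *if the prefixes of its edges are pairwise disjoint.*

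**Theorem 5.1.** *A directed graph without self-loops is the graph of a regression-tree structure with no switching loop if and only if it has a ranking with no open cycle.*

Such a graph has a parentless node, since otherwise following first-ranked parents gives an open cycle. This excludes the complete directed graph on three nodes, which meets the common-parent condition of [11]. That condition is a coNP property. The next result shows that no coNP criterion exists for trees unless the polynomial hierarchy collapses.

**Theorem 5.2.** *Deciding whether a graph satisfies the condition of Thm. 5.1 is $\Sigma_2^p$-complete, even among graphs in which every cycle contains two nodes with a common parent. Deciding whether a given regression-tree structure has no switching loop is coNP-complete.*

The cycles that remain can be detected from observational data. The proof adapts the comparison of a continuous function with a finitely valued one in [2, Thm. 4.2].

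**Proposition 5.1.** *Consider models with $f_i^j=0$ and continuous noise densities that satisfy Cond. 4.1. Suppose that different regions of a variable give it different distributions, and that no edge joins two variables in $\mathbf Q$. Two such models with the same observational distribution have the same graph.*

## 6 Proposed Method

A tree model without switching loops can be sampled exactly, without enumerating regimes. Draw the noise $n$ and run Alg. 1, which settles the tests in an order adapted to $n$.

**Algorithm 1** Solving a model without switching loops

1. Set $L\leftarrow\mathcal X$.
2. Pick any $x\in L$ and put $\rho\leftarrow\rho(x)$.
3. Let $U$ be the set of $b$ whose path to $\rho_b$ tests a statistic that is nonconstant on $L$. If $U=\emptyset$, return $\xi^\rho(n)$.
4. Pick $b\in U$ with no $\Rightarrow$-predecessor in $U$, and one such statistic $g$ on its path.
5. Set $L\leftarrow\{x\in L:g(x)=g(\xi^\rho(n))\}$ and go to step 2.

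**Proposition 6.1.** *In the settings of Thms. 4.2 and 4.3, if there is no switching loop, Alg. 1 returns the unique solution after at most $d$ updates of $L$.*

## 7 Conclusion

We determined when tree-structured mechanisms can be placed on a cyclic graph. Under Conds. 3.1 and 3.2, and outside a null set of parameters, a system of trees with analytic leaves is well posed exactly when no regime feeds back through a split. For score-based discovery with trees, this is the constraint that can replace acyclicity. Our results are theoretical, and searching efficiently under this constraint remains open.

## A Proofs

**Lemma A.1.** *If $\sigma$ agrees with $\rho$ on $I^\rho(g)$, then $g(\xi^\sigma(n))=g(\xi^\rho(n))$ for all $(n,\theta)$. The converse holds when $g$ is a linear form in $x_{\mathbf C}$.*

*Proof.* The first claim is immediate for a coordinate in $\mathbf Q$. Otherwise let $I=I^\rho(g)\subseteq\mathbf C$ and write $g((H^\rho)^{-1}(y))=\phi(y_I)$. For all $x\in\mathbb R^{\mathbf C}$,

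$$g(x)=\phi(H_I^\rho(x))=\phi(H_I^\sigma(x)).$$

At $x=\xi_{\mathbf C}^\sigma(n)$, the right side is $\phi(n_I+\theta_I^\rho)=g(\xi^\rho(n))$.

For the converse, let $a\in\mathbf C$ with $\sigma_a\ne\rho_a$. The parameter $\theta_a^{\rho_a}$ does not occur in $\xi^\sigma$, and it enters $\xi^\rho$ through $n_a+\theta_a^{\rho_a}$. The identity therefore forces $a\notin I^\rho(g)$. □

The next lemma says that the boundaries of different regimes generically have no accidental coincidences.

**Lemma A.2.** *Consider finitely many tests $s$, each with a nonzero linear form $g_s$ on $\mathbb R^{\mathbf C}$ and its own threshold $t_s$. The following holds for almost all $(\theta,t)$. Let $K$ be any set of tests with linearly independent forms, and put*

$$L_K=\{x:g_s(x)=t_s\text{ for all }s\in K\}.$$

*For almost every $x\in L_K$ and all $\rho,\sigma,s$, at the noise value $n_{\mathbf C}=H^\rho(x)-\theta^\rho$,*

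$$g_s(\xi^\sigma(n))=t_s\quad\Longrightarrow\quad s\in K\text{ and }\sigma\text{ agrees with }\rho\text{ on }I^\rho(g_s).$$

*Proof.* Fix $K,\rho,\sigma,s$. Complete the forms of $K$ to a basis. The points of $L_K$ are then $x(t_K,y)$, where $(t_K,y)\mapsto x$ is a linear isomorphism. By Cond. 3.1 and the analytic inverse function theorem,

$$h(y,\theta,t)=g_s\Big((H^\sigma)^{-1}\big(H^\rho(x(t_K,y))-\theta^\rho+\theta^\sigma\big)\Big)-t_s$$

is real analytic on a Euclidean space.

Suppose $h\equiv0$. Then $s\in K$, since otherwise $\partial h/\partial t_s=-1$. Hence $t_s=g_s(x)$. As $x$ ranges over all of $\mathbb R^{\mathbf C}$, we get $g_s(\xi^\sigma(n))=g_s(\xi^\rho(n))$ for all $(n,\theta)$. Lemma A.1 gives the required agreement.

If $h\not\equiv0$, its zero set is null, as for every nonzero real analytic function on a connected open set [14]. Fubini's theorem and a finite union complete the proof. □

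**Remark A.1.** In a forest, the intercepts are linear in the leaf values. For any two distinct regions of a variable, some leaf value enters the first and not the second. Both lemmas use only these two facts about the intercepts, so they hold for forests.

### Proof of Theorem 4.1

*Step 1: a finite counting function.* For $k\in\mathbf C$, let $w_k(E)$ be the function $(n,\theta)\mapsto\xi_k^{\rho(E)}(n)$. For $k\in\mathbf Q$, let $w_k(E)=\rho_k(E)$. By Lemma A.1, Cond. 4.1 says that

$$\text{for all }E\ne E'\text{ there is }k\text{ with }E_k\ne E_k'\text{ and }w_k(E)=w_k(E').\tag{A.1}$$

Let $\gamma$ range over the arrays that assign a piece $\gamma_{k,w}$ of $X_k$ to each pair $(k,w)$ with $w$ in the range of $w_k$. Define

$$F(\gamma)=\sum_E\prod_k\mathbb I\big(\gamma_{k,w_k(E)}=E_k\big).$$

We identify pieces by their indices, so $F$ depends only on the structure. By Eq. (3.1), $M(n)=F(\gamma(n))$, where $\gamma_{k,w_k(E)}(n)$ is the piece containing $\xi_k^{\rho(E)}(n)$.

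For a uniformly random $\gamma$, each cell is counted with probability one over the number of cells. Thus $F$ has mean one. Two distinct cells are both counted by some $\gamma$ exactly when they violate (A.1).

Under (a) we therefore have $F\le1$, and hence $F\equiv1$. This proves (b), which implies (c). For the rest of the proof, suppose that (a) fails. Then $F$ takes a value of at least two, so it is nonconstant.

*Step 2: a difference that other entries cannot cancel.* Given a set $\Sigma$ of index pairs and pieces $e_\iota^0,e_\iota^1$ for each $\iota\in\Sigma$, define

$$\Delta=\sum_{\epsilon\in\{0,1\}^\Sigma}(-1)^{|\epsilon|}\,F\big(\gamma\text{ with }\gamma_\iota=e_\iota^{\epsilon_\iota}\text{ for }\iota\in\Sigma\big).$$

This is a function of the entries outside $\Sigma$. Since $F$ is nonconstant, some singleton $\Sigma$ admits pieces with $\Delta\not\equiv0$. Choose a maximal nonempty $\Sigma$ with this property. Then $\Delta$ is constant for every choice of pieces, because dependence on another entry would allow us to enlarge $\Sigma$.

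A term of $F$ that omits an index of $\Sigma$ contributes zero to $\Delta$. Hence

$$\Sigma=\{(k,w_k(E)):k\in K\}$$

for a single cell $E$ and a nonempty $K\subseteq\mathbf V$. Put $\rho=\rho(E)$.

Call two pieces of a continuous $X_k$ neighbors if they share a threshold. For $k\in\mathbf Q$, call them neighbors if $q_k^{\rho_k}$ passes between them at a jump point. Any two pieces are joined by a chain of neighbors, and $\Delta$ is additive along such a chain in each index. We may therefore choose neighboring pieces $e_k^0,e_k^1$, for all $k\in K$, for which $\Delta$ is a nonzero constant.

*Step 3: realizing the difference in noise space.* Regard each threshold $t_k^r$ as a test with form $x_k$, and fix parameters outside the null set of Lemma A.2. We choose a noise value $n^*$ as follows.

- Apply the lemma to the thresholds between $e_k^0$ and $e_k^1$, for $k\in K\cap\mathbf C$. It gives $n_{\mathbf C}^*$ at which each corresponding $\xi_k^\rho$ equals its threshold, while no function indexed outside $\Sigma$ lies on a threshold.
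- For $k\in K\cap\mathbf Q$, let $n_k^*$ be a jump point of $q_k^{\rho_k}$ between $e_k^0$ and $e_k^1$.
- For $k\in\mathbf Q\setminus K$, let $n_k^*$ avoid all jump points.

By continuity and Cond. 3.2, all entries of $\gamma(n)$ outside $\Sigma$ are constant in a neighborhood of $n^*$. The map $n\mapsto(\xi_{\mathbf C}^\rho(n),n_{\mathbf Q})$ is a homeomorphism. Hence each of the $2^{|K|}$ patterns $(e_k^{\epsilon_k})_{k\in K}$ occurs on a nonempty open subset of that neighborhood.

On each of these sets $M$ is constant, and the alternating sum of the constants is $\Delta\ne0$. They cannot all equal one. Open sets have positive probability, so the model is ill posed. Thus (c) fails. □

For the explicit condition in Remark 4.1, note that $\xi_k^\sigma(n)=n_k+\theta_k^{\sigma_k}$ when all $f_i^j=0$. The conclusion of Lemma A.2 then holds as soon as the numbers $t_k^r-\theta_k^j$ are distinct for each $k$.

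### Proof of Theorem 4.2

If there is no switching loop, (b) follows from Prop. 6.1, whose proof uses only Lemma A.1.

Conversely, take a shortest loop $a_1\Rightarrow\cdots\Rightarrow a_m\Rightarrow a_1$ in a regime $\rho$, with indices modulo $m$. For each $r$, choose a coordinate $k_r$ that is tested on the path to $\rho_{a_{r+1}}$ and satisfies $a_r\in I^\rho(x_{k_r})$. The $k_r$ are distinct, since $k_r=k_{r'}$ with $r\ne r'$ would give the shortcut $a_r\Rightarrow a_{r'+1}$.

The leaf $\rho_{a_{r+1}}$ is a product set whose factor in coordinate $k_r$ is a proper subset. Let $E$ be a cell with regime $\rho$. Obtain $E'$ by replacing each $E_{k_r}$ with a piece outside that factor. The two cells differ exactly in $k_1,\dots,k_m$, and $\rho_{a_r}(E')\ne\rho_{a_r}$ for every $r$. Since $a_r\in I^\rho(x_{k_r})$, they violate Cond. 4.1. □

### Proof of Theorem 4.3

Sufficiency is again Prop. 6.1. For necessity, fix parameters outside the null set of Lemma A.2, applied to all tuples of leaves. Suppose that a regime $\rho$ has a loop.

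Let $A$ be the set of variables from which the loop can be reached along $\Rightarrow$. Let $S$ be the set of tests on the paths to the leaves $\rho_a$, $a\in A$. The set $A$ is closed under predecessors, and each of its members has a successor in $A$. Therefore

$$A=\bigcup_{s\in S}I^\rho(g_s).$$

The weak versions of the inequalities that $\rho$ requires at the tests in $S$ define a nonempty polyhedron. A minimal face of a polyhedron is an affine subspace cut out by constraints whose forms are a basis of the span of all its constraint forms [15, Sec. 8.5]. Write such a face as $L_K$, with $\emptyset\ne K\subseteq S$. Every $g_s$ with $s\in S$ is a linear combination of the forms in $K$, so

$$A=\bigcup_{s\in K}I^\rho(g_s).\tag{A.2}$$

Choose $x\in L_K$ as in Lemma A.2. Taking $\sigma=\rho$ there shows that $x$ lies on no test hyperplane outside $K$. The points near $x$ that give the required outcomes on $K$ therefore belong to one regime $\rho^*$, which agrees with $\rho$ on $A$. By Lemma A.1, Eq. (A.2) also holds for $\rho^*$. Put $n^*=H^{\rho^*}(x)-\theta^{\rho^*}$.

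Write $M(n)$ as a sum over tuples of leaves $\sigma$. The term of $\sigma$ is a product of indicators, one for each test on its paths, stating that $\xi^\sigma(n)$ gives the required outcome. By Lemma A.2, such a factor is constant near $n^*$ unless its test $s$ is in $K$ and $\sigma$ agrees with $\rho^*$ on $I^{\rho^*}(g_s)$. In that case, by Lemma A.1, it depends only on the sign of $g_s(\xi^{\rho^*}(n))-t_s$.

All $2^{|K|}$ sign patterns occur on open sets near $n^*$. Take the alternating sum of $M$ over them, counting the pattern required by $\rho^*$ positively. A term survives only if it varies with every sign. By Eq. (A.2), its tuple then agrees with $\rho^*$ on $A$, so it requires the same outcomes on $K$ and contributes zero or one. The term of $\rho^*$ contributes one. The sum is thus positive, so $M\ne1$ on a nonempty open set. □

### Proof of Proposition 4.1

By a change of variables, Eq. (4.2) with $\rho$ frozen is the density of $\xi^\rho(\mathbf N)$. For measurable $A\subseteq\mathcal X$, it follows that

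$$\int_Ap=\sum_E\Pr\big(\xi^{\rho(E)}(\mathbf N)\in A\cap E\big).$$

This is the expected number of solutions in $A$, which proves the first two claims.

In the Gaussian case, the mass is

$$Z(\theta,t)=\sum_E\Pr\big(\mathbf N+\theta^{\rho(E)}\in H^{\rho(E)}(E)\big).$$

Each summand is a Gaussian convolution of an indicator, so $Z$ is real analytic in $\theta$. Suppose that $Z=1$ on a non-null set. By Fubini's theorem and analyticity, $Z(\cdot,t)\equiv1$ for a non-null set of $t$.

Fix such a $t$ and any $\theta$. Adding $\mu_i$ to every intercept of $X_i$ gives $\mathbb E\,M(\mathbf N+\mu)=1$ for all $\mu$. Since $M$ is bounded and the Gaussian location family is complete, $M=1$ almost everywhere. Thus (c) holds, and so does Cond. 4.1. □

### Proof of Theorem 5.1

Here $u\Rightarrow v$ holds at a point exactly when its path in the tree of $X_v$ tests $X_u$.

Given trees with no switching loop, rank the parents of each $v$ by the depth of their shallowest test, breaking ties arbitrarily. For an edge $u\to v$, consider the points that reach a chosen shallowest test of $X_u$. They form a nonempty product set that constrains only variables in the prefix of the edge. Along an open cycle, these sets would constrain disjoint coordinates and so have a common point. Its regime would contain a switching loop. Hence no cycle is open.

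Conversely, take a ranking with no open cycle and make all variables continuous. For each node $u$, choose pairwise disjoint bounded intervals $J_{u,v}$ of the form $(\alpha,\beta]$, one for each child $v$. The tree of $X_v$ examines its parents in rank order, using two splits to check whether $x_u\in J_{u,v}$. It stops at the first failure. This structure has the given graph.

At a point $x$, we have $u\Rightarrow v$ exactly when $x_{u'}\in J_{u',v}$ for every $u'$ in the prefix of $u\to v$. All edges of a cycle can therefore hold at one point if and only if the cycle is open. □

### Proof of Theorem 5.2

Membership in $\Sigma_2^p$ follows from the form of the condition: there is a ranking such that every cycle fails to be open.

For hardness we use the following $\Sigma_2^p$-complete problem [16]. Given a CNF formula $\psi(y,z)$, decide whether some $y\in\{0,1\}^m$ makes $\psi(y,\cdot)$ unsatisfiable. The clause layers below follow the forbidden-pairs construction of [17].

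Let $\psi$ have $q\ge1$ clauses. Create nodes $h_0,\dots,h_{m+q}$, with $h_{m+q}=h_0$, and add the following.

- For each $r\le m$ and $\epsilon\in\{0,1\}$, add a path $h_{r-1}\to a_r^\epsilon\to b_r^\epsilon\to h_r$ and a *cross edge* $b_r^\epsilon\to a_r^{1-\epsilon}$. Label $a_r^\epsilon$ with "$y_r=\epsilon$".
- For each literal in clause $c$, add a node $v$ labeled with that literal, and a path $h_{m+c-1}\to v\to h_{m+c}$.
- For each pair of nodes with contradictory labels, add a parentless *guard* whose children are those two nodes.

A cycle that uses a cross edge contains both $a_r^0$ and $a_r^1$, because $a_r^\epsilon$ is the only parent of $b_r^\epsilon$. Every other cycle passes once through all the nodes $h_i$ and takes one path in each layer. Such a cycle contains $h_1$ and some $a_1^\epsilon$, which share the parent $b_1^{1-\epsilon}$. So for $m\ge1$, every cycle contains two nodes with a common parent.

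Suppose that $\psi(y,\cdot)$ is unsatisfiable. Rank guards first everywhere. At $a_r^\epsilon$, rank $b_r^{1-\epsilon}$ before $h_{r-1}$. At $h_r$ with $1\le r\le m$, rank $b_r^{y_r}$ first. An open cycle has no contradictory labels, so it uses no cross edge. It cannot pass through $a_r^{1-y_r}$, since $b_r^{y_r}$ would then lie in the prefixes of its edges into both $a_r^{1-y_r}$ and $h_r$. Its labels therefore consist of the assignment $y$ and one literal from each clause, all consistent. This would satisfy $\psi(y,\cdot)$, so no cycle is open.

Conversely, take any ranking and define $y_r$ so that $b_r^{y_r}$ is ranked first at $h_r$. Suppose that $\psi(y,z)$ is true for some $z$. Consider the cycle through the nodes $a_r^{y_r}$ and one true literal per clause. Its labels are consistent, so the only nodes with two children on it are the $b_r^{1-y_r}$. One of those two children is $h_r$, and the edge of the cycle into $h_r$ has an empty prefix. Hence the cycle is open. A ranking with no open cycle thus yields a $y$ for which $\psi(y,\cdot)$ is unsatisfiable.

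For the second claim, a cell and a cycle certify a switching loop, so the problem is in coNP. For hardness, take $m=0$, rank guards first, and build the trees from the proof of Thm. 5.1. They have polynomial size, and they have a switching loop exactly when $\psi$ is satisfiable. □

### Proof of Proposition 5.1

By Prop. 4.1, the two densities are $\prod_i\kappa_i$ and $\prod_i\kappa_i'$. Here $\kappa_i(x)$ is the positive density or mass at $x_i$ of the mechanism in region $\rho_i(x)$. Away from the thresholds of either model, both products are continuous, so they agree there.

Fix $i\in\mathbf C$ and fix the other coordinates away from the thresholds. As a function of $x_i$, the ratio $\kappa_i/\kappa_i'$ is continuous on $\mathbb R$. Except at finitely many points it equals $\prod_{j\ne i}\kappa_j'/\kappa_j$, which takes finitely many values. The ratio is therefore constant, and normalization makes it one.

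Cancel these factors. For $i\in\mathbf Q$, the factor $\kappa_i$ depends only on $(x_i,x_{\mathbf C})$, so summing over the other variables in $\mathbf Q$ gives $\kappa_i=\kappa_i'$.

Different regions give different distributions. Thus $k\to i$ is an edge exactly when the distribution $\kappa_i$ depends on $x_k$, and the graphs agree. □

### Proof of Proposition 6.1

We maintain two invariants:

1. Every solution lies in $L$.
2. $\xi^\sigma(n)\in L$ for every regime $\sigma$ that occurs in $L$.

Both hold initially. Step 4 is possible because $\Rightarrow$ is acyclic.

Each $a\in I^\rho(g)$ is a predecessor of $b$, so $a\notin U$. All tests on the path to $\rho_a$ are then constant on $L$, and $L$ lies inside that leaf. Every regime $\sigma$ occurring in $L$ thus agrees with $\rho$ on $I^\rho(g)$. Lemma A.1 gives $g(\xi^\sigma(n))=g(\xi^\rho(n))$, which preserves the second invariant. It also preserves the first, since a solution $x$ equals $\xi^{\rho(x)}(n)$.

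Each update fixes a free coordinate, or a linear form that is nonconstant on an affine subspace. Hence $L$ stays nonempty and there are at most $d$ updates.

At termination, $\rho$ is the only regime in $L$. The second invariant shows that $\xi^\rho(n)$ is a solution, and the first shows that there is no other. □
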